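\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TGW}{\mathrm{TGW}}
\newcommand{\GW}{\mathrm{GW}}

\begin{document}
\title{On Two-Sided Guarantees for Robust Cross Domain Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tukey's Gromov-Wasserstein (TGW) distance protects an alignment from outliers by capping each pairwise distortion. Its known guarantee is an upper bound by a truncated Wasserstein distance, for two laws on a common space. We prove a converse. If one law is sub-Gaussian and the other is an arbitrary law on a Euclidean space, then TGW computed from contaminated data is also bounded below in terms of a truncated Wasserstein distance modulo isometries. The power and the dependence on dimension in this bound are optimal. Moreover, a plan that distorts few pairs stays near a single isometry on most of its mass, with constants independent of both dimensions. The adversary may corrupt individual distances as well as points. On arbitrary metric measure spaces, we show that TGW with a data-driven cap estimates the Gromov-Wasserstein cost of every order at the minimax rate. As an application, TGW plans recover the correspondence between two contaminated Gaussian point clouds.
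\end{abstract}

\section{Introduction}
Shape matching, graph correspondence and the integration of unpaired data all seek a correspondence between spaces that share no common distance. The Gromov-Wasserstein (GW) distance \citep{memoli} selects the coupling that least distorts pairwise distances. One remote observation can dominate this criterion, so \citet{cbd} cap the distortion at a level $\tau$. This gives Tukey's GW,
\[
d_{\TGW}(\mu,\nu)=\frac12\inf_{\pi\in\Pi(\mu,\nu)}\big\|\tau\wedge|d_X(x,x')-d_Y(y,y')|\big\|_{L^p(\pi\otimes\pi)} .
\]
Their robustness guarantee (Section 4.1 there) concerns two laws on a common space, one of which is replaced by the Huber mixture $\mu'=(1-\epsilon)\mu+\epsilon\mu_c$. It reads
\begin{equation}\label{source}
d_{\TGW}(\mu',\nu)\le\tau\epsilon^{1/p}+W_{p,\tau}(\mu,\nu),
\end{equation}
where $W_{p,\tau}$ is the $p$-Wasserstein distance for the metric $\tau\wedge d_X$.

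Inequality \eqref{source} shows that outliers cannot inflate TGW much. It does not show that a small TGW indicates a good alignment. The cap allows a plan to distort a fraction of the pairs by any amount at a bounded price, and such a plan might be far from every isometry. We show that for sub-Gaussian data this does not happen, even when the fraction is a small constant and the dimension is arbitrarily large.

\textbf{Contributions:} Write $\alpha$ for the contamination level, counted as a fraction of pairs, and $d'_{\TGW}$ for the observed value of TGW.
\begin{itemize}
\item Our main result (Theorem \ref{main}) makes \eqref{source} two-sided. Let $\mu$ be sub-Gaussian on $\R^d$ with total variance at most $d$, and let $\nu$ be any law on any Euclidean space. For all $p\ge1$ and $\tau\le\sqrt d$,
\[
\frac{1}{Cd}\,\overline W_{p,\sqrt{\tau d}}(\mu,\nu)^2-\frac\tau2\alpha^{1/p}\ \le\ d'_{\TGW}\ \le\ \overline W_{p,\tau}(\mu,\nu)+\frac\tau2\alpha^{1/p}.
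\]
The bar denotes an infimum over isometries, and $C$ does not depend on either dimension. Neither the square nor the factor $1/d$ can be improved. The theorem also controls every individual plan. It needs no lower bound on the covariance of $\mu$ and no moment of $\nu$.
\item On arbitrary spaces, both contaminated, TGW with a quantile as its cap is a minimax rate-optimal estimator of the GW cost (Theorem \ref{cost}). This recovers the rate of \citet{gng}, improves it when the spaces are separated, and extends it to all orders and to corrupted distances.
\item For two noisy copies of a Gaussian cloud of $n$ points, every optimal TGW plan mismatches mass $O(\alpha)+o(1)$ when the noise is $o(n^{-1/d})$ and $d=o(n)$ (Corollary \ref{match}).
\end{itemize}

\section{Related Work}
The strongest guarantee we know for robust GW estimation is due to \citet{gng}. For the quadratic Euclidean GW, they show that partial GW attains the minimax rate $\epsilon^{1/2-2/k}$ under $k$ bounded moments and total variation contamination $\epsilon\le0.33$. They expressly set aside robustness of the plan. Their sampling error is governed by the larger of the two dimensions, and they leave its refinement open. For clean data the smaller dimension governs it \citep{zgms,kw}; see \citet{low} for other orders. Our quantile cap follows the idea of the trimmed mean \citep{lm}.

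Converse inequalities are known when no distortion is capped. \citet[Lemma 4.4]{zgms} bound $W_2$ modulo isometries by the quadratic GW, with a constant that depends on the smallest covariance eigenvalues. \citet{tu} and \citet{ajp} give related bounds for point configurations. These results need mean-square control of all distortions, which TGW does not provide. Our use of positive semidefiniteness to control unseen distances is in the spirit of \citet{jm}.

The capped pairs act as sparse corruptions of a Gram matrix of rank $d$. The classical recovery conditions allow a fraction $O(1/d)$ of arbitrarily placed corruptions \citep{hkz}, or a constant fraction of randomly placed ones \citep{clmw}. Here the plan chooses their positions and we need a constant fraction. Our argument counts sign patterns of low-rank matrices, as in \citet{saj}. Matching of uncontaminated Gaussian clouds is studied by \citet{wwxy}, \citet{egmm} and \citet{nsx}.

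\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The singular values of $K$ are $s_1(K)\ge s_2(K)\ge\cdots$, continued by zeros, and $\|K\|_{(\ell)}=\sum_{i\le\ell}s_i(K)$. The matrix $A_I$ consists of the rows of $A$ indexed by $I$. For measures, $\mu\wedge\mu'$ is the largest common minorant and $|\gamma|$ is the total mass. The symbol $\lesssim$ hides absolute constants. Constants $C$ may change between occurrences.

\section{Preliminaries}
\textbf{Truncated alignment and transport:} Fix $p\in[1,\infty)$ and Polish metric measure spaces $(\mathcal X,d_X,\mu)$ and $(\mathcal Y,d_Y,\nu)$. Full support is not required. Put
\[
\Lambda=|d_X(x,x')-d_Y(y,y')|,\qquad J_\tau(\pi)=\int(\Lambda\wedge\tau)^p\,d\pi^{\otimes2},\qquad T_\tau=\inf_{\pi\in\Pi(\mu,\nu)}J_\tau(\pi).
\]
Thus $d_{\TGW}=\frac12T_\tau^{1/p}$ and $d_{\GW}=\frac12T_\infty^{1/p}$.

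For laws on $\R^d$ and $\R^{d'}$ we assume $d'\ge d$, padding with zero coordinates if needed. An \emph{isometry} is a map $Ux=Ox+b$ from $\R^d$ to $\R^{d'}$ with $O^\top O=I_d$. We set
\[
\overline W_{p,\lambda}(\mu,\nu)=\inf_U\inf_{\pi\in\Pi(\mu,\nu)}\big\|\lambda\wedge\|y-Ux\|\big\|_{L^p(\pi)} .
\]

\textbf{Contamination:} One parameter accounts for corrupted points and corrupted distances together.

\begin{definition}[Contamination level]
Let $\mu'$ be a probability measure on $\mathcal X$ and $d'_X:\mathcal X^2\to[0,\infty)$ a measurable function. The pair $(d'_X,\mu')$ is a contamination of $(d_X,\mu)$ of level $\alpha_X\in[0,1]$ if
\[
(\mu\wedge\mu')^{\otimes2}(d'_X=d_X)\ge1-\alpha_X .
\]
\end{definition}

If $\|\mu-\mu'\|_{\rm TV}\le\epsilon$, as in Huber's model, the level is at most $2\epsilon$. Changing the distances on a set of $\mu^{\otimes2}$-measure $\epsilon'$ adds at most $\epsilon'$. Both spaces may be contaminated, and we put $\alpha=\alpha_X+\alpha_Y$. Quantities computed from the observed spaces are primed: $\Lambda'$, $J'_\tau$, $T'_\tau$ and $d'_{\TGW}$.

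\textbf{Sub-Gaussian laws:} For $\kappa\ge1$, a law $\mu$ on $\R^d$ is \emph{$\kappa$-sub-Gaussian} if every affine function $f$ satisfies
\begin{equation}\label{subg}
\|f\|_{L^r(\mu)}\le\kappa\sqrt r\,\|f\|_{L^2(\mu)}<\infty\qquad\text{for all }r\ge2 .
\end{equation}
By Minkowski's inequality in $L^{r/2}$, \eqref{subg} then also holds for vector-valued affine maps. The condition is invariant under affine maps. All Gaussian laws, and the uniform laws on parallelepipeds and ellipsoids, satisfy it with an absolute $\kappa$.

\section{Sharpening the Guarantees of Tukey's Gromov-Wasserstein}
We first treat the value of TGW on arbitrary spaces (Section \ref{part1}). We then prove the converse inequality (Section \ref{part2}) and turn to the recovery of correspondences (Section \ref{part3}).

\subsection{Cost Estimation: Towards the Minimax Rate}\label{part1}
Lemma \ref{transfer} and Theorem \ref{cost} use no metric axiom. They hold for all nonnegative measurable $d_X$ and $d_Y$, including powers of metrics.

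\begin{lemma}[Transfer of plans]\label{transfer}
For every $\pi\in\Pi(\mu,\nu)$ there are $\pi'\in\Pi(\mu',\nu')$ and a measure $\omega\le\pi^{\otimes2}\wedge\pi'^{\otimes2}$ such that $|\omega|\ge1-\alpha$, $\Lambda=\Lambda'$ holds $\omega$-a.e., and $\|\pi-\pi'\|_{\rm TV}\le\alpha$. Conversely, every $\pi'\in\Pi(\mu',\nu')$ admits such $\pi$ and $\omega$.
\end{lemma}

\begin{proof}
Let $f=d(\mu\wedge\mu')/d\mu$, $g=d(\nu\wedge\nu')/d\nu$ and $\pi_0=f(x)g(y)\pi$. The marginals of $\pi_0$ are dominated by $\mu'$ and $\nu'$. Adding a coupling of the two remainders gives $\pi'\ge\pi_0$.

Let $\omega=FG\,\pi^{\otimes2}\le\pi_0^{\otimes2}$, where $F=f(x)f(x')1\{d_X=d'_X\}$ and $G=g(y)g(y')1\{d_Y=d'_Y\}$. Since $FG\ge F+G-1$, we get $|\pi_0|\ge|\omega|\ge1-\alpha$. The converse follows because the definition of contamination is symmetric.
\end{proof}

For $k\ge p$ let $D_k=(\int d_X^k\,d\mu^{\otimes2}+\int d_Y^k\,d\nu^{\otimes2})^{1/k}$. For $\alpha>0$ define the data-driven cap
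\[
\hat\tau=\min\big\{t\ge0:\ \mu'^{\otimes2}(d'_X>t)+\nu'^{\otimes2}(d'_Y>t)\le2\alpha\big\}.
\]

\begin{theorem}[Robust estimation of the cost]\label{cost}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\tau\in[0,\infty)$, $|T'_\tau-T_\tau|\le\alpha\tau^p$.
\item[(ii)] For every $k\ge p$ with $D_k<\infty$, $|T'_{\hat\tau}-T_\infty|\le D_k^p(4\alpha)^{1-p/k}$.
\item[(iii)] Every estimator of $T_\infty$ from the observed spaces has error at least $\frac12D^p(\alpha/4)^{1-p/k}$ on some instance with $D_k\le D$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} In Lemma \ref{transfer}, both $J_\tau(\pi)$ and $J'_\tau(\pi')$ exceed $\int(\Lambda\wedge\tau)^pd\omega$ by an amount in $[0,\alpha\tau^p]$. Take infima in each direction.

\emph{(ii)} The function $H(t)=\mu^{\otimes2}(d_X>t)+\nu^{\otimes2}(d_Y>t)$ differs from its observed version by at most $\alpha$. Hence $H(\hat\tau)\le3\alpha$. Markov's inequality gives $H(D_k\alpha^{-1/k})\le\alpha$, so $\hat\tau\le D_k\alpha^{-1/k}$. By (i), $T'_{\hat\tau}\le T_\infty+D_k^p\alpha^{1-p/k}$.

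For the other direction, given $\pi'$, take $\pi$ and $\omega$ from Lemma \ref{transfer}. Let $\omega_1$ be the restriction of $\omega$ to $\{\Lambda\le\hat\tau\}$. Since $\Lambda\le d_X\vee d_Y$, we have $|\omega_1|\ge1-4\alpha$ and $\|\Lambda\|_{L^k(\pi^{\otimes2})}\le D_k$. H\"older's inequality gives
\[
T_\infty\le\int\Lambda^pd\omega_1+\int\Lambda^pd(\pi^{\otimes2}-\omega_1)\le J'_{\hat\tau}(\pi')+D_k^p(4\alpha)^{1-p/k}.
\]

\emph{(iii)} We use the two-point example of \citet{gng}. Assume $\alpha_X\ge\alpha/2$. Put $q=\alpha_X/2$, $\theta=2q(1-q)\ge\alpha/4$ and $a=D\theta^{-1/k}$. On the real line let $\nu=\nu'=\delta_0$ and $\mu'=(1-q)\delta_0+q\delta_a$. Both $\mu=\delta_0$ and $\mu=\mu'$ are consistent with this observation. Their costs are $0$ and $D^p\theta^{1-p/k}$.
\end{proof}

On a common space, the triangle inequality gives $d_{\TGW}\le W_{p,\tau}$. So (i) with $\alpha=2\epsilon$ yields $(d'_{\TGW})^p\le W_{p,\tau}(\mu,\nu)^p+2^{1-p}\epsilon\tau^p$, which implies \eqref{source}.

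\begin{remark}[Comparison with partial GW]
Put $\rho=\frac12D_k(4\alpha)^{1/p-1/k}$. At the cap $\hat\tau$, part (ii) gives
\[
|d'_{\TGW}-d_{\GW}|\le\min\{\rho,\ \rho^p/d_{\GW}^{\,p-1}\}.
\]
For $p=2$ and squared Euclidean distances, $\rho$ is the rate of \citet{gng}, with their $k$ equal to twice ours. Our bound is smaller when $d_{\GW}>\rho$.

For samples, apply (ii) to the uniform laws on the index sets, with the clean distance matrices as $d_X$ and $d_Y$. The empirical $D_k$ has mean at most $D_k$. Hence, even against an adaptive adversary,
\[
\E|d'_{\TGW}-d_{\GW}(\mu,\nu)|\le\rho+\E|d_{\GW}(\hat\mu_m,\hat\nu_n)-d_{\GW}(\mu,\nu)| .
\]
The last term is the clean two-sample error, so adaptation to the smaller dimension survives contamination. This is the refinement discussed after Theorem 2.9 of \citet{gng}.

Partial GW cannot tolerate corrupted distances. Let $\mu$ be atomless and $d_Y$ bounded. Split $\mathcal X$ into $m$ cells of equal mass and report every distance inside a cell as $R$. The level is at most $1/m$. A partial plan of mass $\theta$ gives these pairs mass at least $\theta^2/m$, so its cost diverges as $R\to\infty$.
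\end{remark}

\subsection{Robust Rigidity: The Converse Inequality}\label{part2}
From now on the clean distances are Euclidean. The observed distances remain arbitrary on the corrupted pairs.

\begin{theorem}[Two-sided guarantee]\label{main}
Let $\mu$ be $\kappa$-sub-Gaussian on $\R^d$ with $\tr\Cov(\mu)\le d$, and let $\nu$ be any law on $\R^{d'}$. Suppose the two spaces are contaminated at total level $\alpha$.
\begin{enumerate}
\item[(i)] For every $\pi'\in\Pi(\mu',\nu')$ there is an isometry $U$ such that, for all $t\in[0,\sqrt d]$, $u>0$ and $k\ge2$,
\begin{equation}\label{tail}
\pi'\big(\|y-Ux\|^2>ud\big)\le C_{\kappa,k}\Big(\alpha+\pi'^{\otimes2}(\Lambda'>t)+(t/u)^k\Big).
\end{equation}
The same $U$ aligns the clean laws: on the left side, $\pi'$ may be replaced by some $\pi\in\Pi(\mu,\nu)$.
\item[(ii)] For all $p\ge1$ and $0<\tau\le\sqrt d$,
\begin{equation}\label{twosided}
\frac{\overline W_{p,\sqrt{\tau d}}(\mu,\nu)^2}{C_{\kappa,p}\,d}-\frac\tau2\alpha^{1/p}\ \le\ d'_{\TGW}\ \le\ \overline W_{p,\tau}(\mu,\nu)+\frac\tau2\alpha^{1/p}.
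\end{equation}
\end{enumerate}
The constants depend only on their subscripts.
\end{theorem}

The bound on the trace only fixes the unit of length. For orientation, the independent coupling of two standard Gaussian laws has $\Lambda$ of order $1$ and $\|y-Ux\|^2$ of order $d$. By \eqref{tail}, reducing the first by a large constant factor on most pairs reduces the second on most points, in every dimension.

Part (i) does not require $\pi'$ to be optimal. Since $\pi'^{\otimes2}(\Lambda'>\tau)\le J'_\tau(\pi')/\tau^p$, the objective value of any plan certifies its quality. For an optimal plan this ratio is at most $\alpha+(2d_{\GW}/\tau)^p$, by Theorem \ref{cost}(i).

\begin{remark}[Sharpness]
Let $\tau=1$, $\alpha=0$, $d\ge4p$ and $t\in(0,1)$. Let $X\sim\mu$ be standard Gaussian, and let $\nu$ be the law of $Y=(\sqrt{1-t}\,X,\sqrt{td}\,e_I)$. Here $I$ is independent of $X$ and uniform on $m\ge4(d+1)\vee t^{-p}$ indices.

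Put $r=\|X-X'\|$. If $I\ne I'$, then $\|Y-Y'\|^2=(1-t)r^2+2td$, so $\Lambda\le t|r^2-2d|/r$. Moments of the $\chi^2$ law give $\|r^2-2d\|_{L^{2p}}\|1/r\|_{L^{2p}}\le C_p$. Hence $d_{\TGW}\le C_pt$.

For any $U$, the last $m$ coordinates of its image lie in a subspace $V$ of dimension at most $d+1$. Since $\sum_i\|P_Ve_i\|^2\le d+1$, at least half the mass of $\nu$ is at squared distance at least $td/2$ from that image. Thus $\overline W_{p,\sqrt d}^{\,2}/d\ge t/8$. The lower bound in \eqref{twosided} is therefore attained up to a constant, uniformly in $t$ and $d$.
\end{remark}

\begin{remark}[Some condition on $\mu$ is needed]
For even $d$, let $\mu$ be uniform on $\{\sqrt d\,e_i\}_{i\le d}$ and $\nu$ uniform on half of these points. A two-to-one map distorts a fraction $1/d$ of the pairs, so $d_{\TGW}\le d^{-1/p}$ at $\tau=1$. For any $U$, each atom of $\nu$ has at most one atom of $U_\#\mu$ at distance less than $\sqrt{d/2}$. Hence $\overline W_{p,\sqrt d}^{\,2}/d\ge1/8$, and no dimension-free converse holds for general $\mu$.
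\end{remark}

Theorem \ref{main} is derived in the appendix, by reweighting, from the following mean-square statement.

\begin{proposition}[Robust rigidity]\label{rigid}
Let $\mu$ be $\kappa$-sub-Gaussian on $\R^d$ and put $\sigma^2=\tr\Cov(\mu)$. There is $C=C(\kappa)$ with the following property. For every law $\pi$ on $\R^d\times\R^{d'}$ with first marginal $\mu$ and every $t\ge0$, there are a measure $\gamma\le\pi$ and an isometry $U$ such that
\begin{equation}\label{rms}
|\gamma|\ge1-C\,\pi^{\otimes2}(\Lambda>t),\qquad\int\|y-Ux\|^2d\gamma\le C\sqrt d\;t(\sigma+t).
\end{equation}
Moreover, let $x_1,\dots,x_n$ be i.i.d.\ from $\mu$ with $n\ge Cd$. With probability at least $1-Ce^{-n/C}$, the same conclusion holds for $\pi=\frac1n\sum_i\delta_{(x_i,y_i)}$, simultaneously for all $t$, all $d'$ and all $y_1,\dots,y_n\in\R^{d'}$.
\end{proposition}

The difficulty is that nothing bounds the distortion on the exceptional pairs. The next lemma, proved in the appendix, deals with this. It says that a matrix with sparse columns has only a small part of its nuclear norm along affine functions of the data.

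\begin{lemma}[Sparse matrices and affine functions]\label{key}
Let $\xi_1,\dots,\xi_n\in\R^d$ be i.i.d., centered, with identity covariance and $\E e^{\langle v,\xi_1\rangle}\le e^{\kappa^2\|v\|^2}$ for all $v$, where $\kappa\ge1$. Let $A$ have rows $n^{-1/2}(1,\xi_i^\top)$. For every $\eta\in(0,1)$ there are $\delta\in(0,10^{-3})$ and $C$, depending only on $\kappa$ and $\eta$, such that for $n\ge Cd$ the following hold with probability at least $1-Ce^{-n/C}$.
\begin{enumerate}
\item[(i)] The $d+1$ singular values of $A$ lie in $[0.9,1.1]$, and $\|A_I\|\le\eta$ whenever $|I|\le2\delta n$.
\item[(ii)] For all $K,N\in\R^{n\times n}$ such that each column of $K-N$ has at most $\delta n$ nonzero entries,
\[
\|A^\top K\|_*\le\eta\|K\|_*+C\sqrt d\,\|N\|_F .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{rigid}]
We begin with samples. Write $x_i=\E x_i+\Gamma\xi_i$, where $\|\Gamma\|_F=\sigma$ and $\xi_i\in\R^d$ is centered with identity covariance. If $\Cov(\mu)$ is singular, complete $\xi_i$ with independent Gaussian coordinates. By \eqref{subg}, Lemma \ref{key} applies with an absolute multiple of $\kappa$. We work on its event for $\eta=1/12$.

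\emph{\textbf{Step 1} (Removing points with many distorted pairs):} Let $E=\{(i,j):\Lambda_{ij}>t\}$ and $\beta=|E|/n^2$. If $\beta>\delta^2$, take $\gamma=0$ and $C\ge\delta^{-2}$. Otherwise let $S$ be the set of $j$ such that $(i,j)\in E$ for at most $\delta n$ indices $i$. Then $|S^c|\le\beta n/\delta\le\delta n$. By Lemma \ref{key}(i), $s_{d+1}(A_S)\ge1/2$.

For $i,j\in S$ define
\[
K_{ij}=\tfrac12\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big),\qquad N_{ij}=K_{ij}\,1\{(i,j)\notin E\}.
\]
We have $|N_{ij}|\le t(\|x_i-x_j\|+t/2)$ and $\sum_{i,j}\|x_i-x_j\|^2\le2n\sum_i\|\Gamma\xi_i\|^2\le3n^2\sigma^2$. Thus $\|N\|_F\le2nt(\sigma+t)$.

Let $P$ be the orthogonal projection of $\R^S$ onto the column space of $A_S$. Apply Lemma \ref{key}(ii) to $K$ and $N$ padded with zeros. This gives
\begin{equation}\label{PK}
\|PK\|_*\le2\|A_S^\top K\|_*\le\tfrac16\|K\|_*+Cn\sqrt d\,t(\sigma+t).
\end{equation}

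\emph{\textbf{Step 2} (Positivity and the zero diagonal):} Let $X$ and $Y$ have rows $x_i$ and $y_i$, $i\in S$, centered at their means over $S$. Let $H$ be the centering projection of $\R^S$. Expanding the squares gives $HKH=YY^\top-XX^\top$.

The projection $P^\perp=I-P$ annihilates the constants and the columns of $X$. Hence $P^\perp KP^\perp=P^\perp YY^\top P^\perp\succeq0$. Since $\tr K=0$,
\[
\|P^\perp KP^\perp\|_*=\tr(P^\perp K)=-\tr(PK)\le\|PK\|_* .
\]
Now $K$ is symmetric and $K=PK+P^\perp KP+P^\perp KP^\perp$, so $\|K\|_*\le3\|PK\|_*$. Together with \eqref{PK}, this gives
\[
\|YY^\top-XX^\top\|_*\le\|K\|_*\le Cn\sqrt d\,t(\sigma+t).
\]

\emph{\textbf{Step 3} (The isometry):} Put $R_X=(XX^\top)^{1/2}$ and $R_Y=(YY^\top)^{1/2}$. Polar decomposition gives $\tr(R_YR_X)\le\|Y^\top X\|_*$. Therefore
\[
\min_{O^\top O=I}\|Y-XO^\top\|_F^2=\|X\|_F^2+\|Y\|_F^2-2\|Y^\top X\|_*\le\|R_Y-R_X\|_F^2\le\|R_Y^2-R_X^2\|_* .
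\]
The last step is the inequality of \citet[Lemma 4.1]{ps}, valid for all positive semidefinite $R_X,R_Y$. Restoring the means proves \eqref{rms} with $\gamma=\frac1n\sum_{i\in S}\delta_{(x_i,y_i)}$.

\emph{\textbf{Step 4} (General plans):} Let $\beta=\pi^{\otimes2}(\Lambda>t)$. We may assume $C\beta<1$. Draw $(x_i,y_i)$ i.i.d.\ from $\pi$, with empirical laws $\pi_n$. Almost surely, $\pi_n\to\pi$ weakly, $\pi_n^{\otimes2}(\Lambda>t)\to\beta$ by the strong law for U-statistics, and the event of Lemma \ref{key} holds for all large $n$. Fix such a realization, and take $\gamma_n\le\pi_n$ and $U_n$ from the sample case.

The $\gamma_n$ are tight and give a fixed ball mass bounded away from zero. The integral bound then keeps the translation parts of the $U_n$ bounded. Along a subsequence, $U_n\to U$ locally uniformly and $\gamma_n\to\gamma\le\pi$ weakly, with $|\gamma|\ge1-C\beta$. The integral bound passes to the limit by lower semicontinuity.
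\end{proof}

\subsection{Plan Recovery}\label{part3}
When both laws are well spread in the same dimension, the error $td$ improves to $t^2d$. For $0<\delta\le10^{-3}$, call a law $\rho$ on $\R^d$ with mean $b$ and finite fourth moment \emph{$\delta$-stable} if $\frac12I\preceq\Cov(\rho)\preceq2I$ and
\[
\int\langle v,x-b\rangle^2d\rho_0\le10^{-3}\quad\text{for all unit $v$ and all measures $\rho_0\le\rho$ with $|\rho_0|\le\delta$}.
\]
Conditions of this kind are standard in robust mean estimation.

\begin{proposition}[Linear rate for stable laws]\label{linear}
Let $\mu,\nu$ be $\delta$-stable laws on $\R^d$, let $\pi\in\Pi(\mu,\nu)$ and let $0\le t\le\sqrt d$. There are a set $S$ and an isometry $U$ with
\[
\pi(S^c)\le\delta^{-2}\pi^{\otimes2}(\Lambda>t),\qquad\int_S\|y-Ux\|^2d\pi\le400\,t^2d .
\]
\end{proposition}

Let $x_i,z_i$, $i\le n$, be independent standard Gaussian vectors in $\R^d$, and put $y_i=\sqrt{1-\varsigma^2}\,x_i+\varsigma z_i$. An adversary inspects the two distance matrices and changes at most $\alpha n^2$ entries in total. This includes replacing points by outliers. TGW is computed from the resulting matrices with uniform weights. It uses neither labels nor coordinates, so we may take the true correspondence to be the identity.

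\begin{corollary}[Recovery of the correspondence]\label{match}
Suppose $d=o(n)$, $\varsigma=o(\tau)$ and $\tau=o(n^{-1/d})$. Then every minimizer $\hat\pi$ of $J'_\tau$ satisfies $\sum_{i\ne j}\hat\pi_{ij}\le C\alpha+o_P(1)$, where $C$ is absolute.
\end{corollary}

The order $\alpha$ is unavoidable, since the adversary can relabel $\lfloor\alpha n/2\rfloor$ points. For fixed $d$, the condition $\varsigma=o(n^{-1/d})$ is necessary for a vanishing error even without contamination \citep[Theorem 3]{wwxy}. We do not claim that it is necessary for large $d$.

\section{Discussion}
For sub-Gaussian data, capping the distortion preserves the geometric meaning of GW. A small observed TGW implies that the clean laws nearly agree up to an isometry, and any plan of small cost exhibits one. The tolerated contamination does not shrink with the dimension.

The constants that our proof gives in Theorem \ref{main} grow exponentially in $\kappa^2$ and are too large for numerical use. We do not address the computation of an optimal plan. We also do not know whether sub-Gaussianity can be replaced by log-concavity.

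\appendix
\section{Technical details and proofs}

\subsection*{Standard tools}
\begin{enumerate}
\item[(F1)] \citep[Theorems 8.5.5 and 8.6.1]{v18}. Let a random vector $Z$ satisfy $\E e^{\langle v,Z\rangle}\le e^{\kappa^2\|v\|^2}$ for all $v$. Let $V$ be a bounded set containing $0$, and let $g$ be standard Gaussian. With probability at least $1-2e^{-z^2}$,
\[
\sup_{v\in V}\langle Z,v\rangle\lesssim\kappa\Big(\E\sup_{v\in V}\langle g,v\rangle+z\sup_{v\in V}\|v\|\Big).
\]
The expectation on the right is the Gaussian width of $V$.
\item[(F2)] \citep[Theorem 5.39]{v12}. Let an $n\times q$ matrix have i.i.d.\ sub-Gaussian rows with second moment matrix $I_q$. With probability at least $1-2e^{-cz^2}$, its $q$ singular values are within $C\sqrt q+z$ of $\sqrt n$. Here $c,C$ depend only on the sub-Gaussian constant.
\item[(F3)] (\citealp{warren}; \citealp[Corollary 2.1]{gj}). For $q\ge v$, a family of $q$ real polynomials of degree at most two in $v$ variables has at most $(16eq/v)^v$ sign patterns in $\{-1,0,1\}^q$.
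\item[(F4)] \citep[Corollary 3]{haussler}. A class of $[0,1]$-valued functions of pseudo-dimension at most $V$ has, in $L^1$ of any probability measure, a $u$-net of size at most $e(V+1)(2e/u)^V$, for $0<u\le1$.
\end{enumerate}

\subsection*{Proof of Lemma \ref{key}}
Let $m\ge3$ be an integer, to be chosen at the end. Put $\delta=2^{-4m}$ and assume $n\ge d/\delta$. Let $\Xi$ have rows $\xi_i^\top$. As a vector in $\R^{nd}$, it satisfies the hypothesis of (F1).

We will bound the sum of the singular values of $A^\top K$ over $m$ consecutive dyadic blocks at a cost of only $\sqrt m$. Averaging over the position of these blocks then gains a factor $m^{-1/2}$.

\emph{\textbf{Step 1} (Small sets of rows):} The bound on the singular values of $A$ follows from (F2) when $n\ge Cd$. For $|I|\le2\delta n$, apply (F1) to the matrices $ab^\top$ with $\|a\|,\|b\|\le1$ and $a$ supported on $I$. Their Gaussian width is at most $\sqrt{|I|}+\sqrt d$. There are at most $(e/2\delta)^{2\delta n}$ such sets $I$. Taking $z^2=2\delta n\log(e/2\delta)+\delta n$ shows that, with probability at least $1-2e^{-\delta n}$,
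\begin{equation}\label{rows}
\max_{|I|\le2\delta n}\|A_I\|\lesssim\kappa\sqrt{\delta\log(1/\delta)}\le\kappa2^{-m}.
\end{equation}

\emph{\textbf{Step 2} (A net for clipped low-rank matrices):} Let $h=(\delta n)^{-1/2}$, and let $\psi$ clip each entry of a matrix to $[-h,h]$. For $1\le r\le d$ put
\[
\mathcal Q_r=\big\{\psi(L)\operatorname{diag}(\theta):\ L\in\R^{n\times n},\ \operatorname{rank}L\le r,\ \|\theta\|=1\big\}.
\]
We claim that $\mathcal Q_r$ has a $\sqrt\delta$-net $\mathcal N_r$ in Frobenius norm with $\log|\mathcal N_r|\lesssim mrn$.

The entries of $L$ are quadratic polynomials in $2rn$ variables. Since $2^x>16ex$ for $x\ge9$, (F3) shows that the functions $(i,j)\mapsto L_{ij}$ have pseudo-dimension at most $18rn$. Clipping is monotone, so the same holds for the $[0,1]$-valued functions $f_L=(\psi(L)+h)/2h$.

Take a $\delta/2$-net of the unit sphere, of size at most $(5/\delta)^n$. Replacing $\theta$ by a nearest net point $\bar\theta$ moves an element of $\mathcal Q_r$ by at most $h\sqrt n\,\delta/2=\sqrt\delta/2$. For the probability weights $w_{ij}=\bar\theta_j^2/n$,
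\[
\|(\psi(L)-\psi(\bar L))\operatorname{diag}(\bar\theta)\|_F^2\le\frac4\delta\|f_L-f_{\bar L}\|_{L^1(w)}.
\]
Applying (F4) with $u=\delta^2/16$ for each $\bar\theta$ proves the claim.

Put $\ell=2^mr$ and fix $Q\in\mathcal N_r$. The norm $\|\Xi^\top Q\|_{(\ell)}$ is the supremum of $\langle\Xi,QB\rangle$ over $B\in\R^{n\times d}$ with $\|B\|\le1$ and rank at most $\ell$. The matrices $QB$ have Frobenius norm at most $\|Q\|_F$. For a standard Gaussian $n\times d$ matrix $G$, their Gaussian width is
\[
\E\|G^\top Q\|_{(\ell)}\le\sqrt\ell\,\E\|G^\top Q\|_F\le\sqrt{\ell d}\,\|Q\|_F\le\sqrt{rn}\,\|Q\|_F .
\]
Apply (F1) with $z^2=\log|\mathcal N_r|+n$. The constant column of $A$ contributes at most $\|Q\|_F$. So, with probability at least $1-2de^{-n}$,
\begin{equation}\label{net}
\|A^\top Q\|_{(2^mr)}\lesssim\kappa\sqrt{mr}\,\|Q\|_F\qquad\text{for all }r\le d,\ Q\in\mathcal N_r .
\end{equation}
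The rest of the proof is deterministic.

\emph{\textbf{Step 3} (One window of singular values):} Fix $K,N$ as in (ii) and $r\le d$, and keep $\ell=2^mr$. Write $K=L+R_r$, where $L$ is a best approximation of rank at most $r$. Put $M=R_r-N$. We show that
\begin{equation}\label{Mbound}
\|A^\top M\|_{(\ell)}\lesssim\kappa\sqrt{mr}\,\|M\|_F .
\end{equation}
Assume $M\ne0$. Define $\tilde M$ and $\tilde L$ by their columns, $\tilde M_j=M_j/\|M_j\|$ and $\tilde L_j=-L_j/\|M_j\|$, both taken to be zero if $M_j=0$. Let $\theta_j=\|M_j\|/\|M\|_F$ and $\Theta=\operatorname{diag}(\theta)$. Then $M/\|M\|_F=\tilde M\Theta$ and $\psi(\tilde L)\Theta\in\mathcal Q_r$.

Since $L+M=K-N$, the columns $\tilde M_j$ and $\tilde L_j$ agree outside a set $E_j$ of size at most $\delta n$. At most $\delta n$ entries of $\tilde M_j$ exceed $h$ in absolute value. Hence the $j$th column of $Z=\tilde M-\psi(\tilde L)$ has at most $2\delta n$ nonzero entries. Also $|Z_{ij}|\le|\tilde M_{ij}|+h1\{i\in E_j\}$, so this column has norm at most $2$. By \eqref{rows},
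\[
\|A^\top Z\Theta\|_F\lesssim\kappa2^{-m},\qquad\text{and also}\qquad\|\psi(\tilde L)\Theta\|_F\le3 .
\]
Choose $Q\in\mathcal N_r$ within $\sqrt\delta$ of $\psi(\tilde L)\Theta$. Then $\|Q\|_F\le4$ and
\[
\|A^\top(\tilde M\Theta-Q)\|_{(\ell)}\le\sqrt\ell\,\|A^\top(\tilde M\Theta-Q)\|_F\lesssim\sqrt\ell\,\kappa2^{-m}\le\kappa\sqrt r .
\]
Together with \eqref{net}, this proves \eqref{Mbound}.

Write $a_i=s_i(A^\top K)$. Since $A^\top L$ has rank at most $r$, Weyl's inequality gives $a_{r+i}\le s_i(A^\top R_r)$. Using $R_r=M+N$, \eqref{Mbound} and $\|A^\top N\|_{(\ell)}\le1.1\sqrt\ell\|N\|_F$, we obtain
\begin{equation}\label{window}
\sum_{r<i\le2^mr}a_i\lesssim\kappa\sqrt{mr}\,\|R_r\|_F+\kappa2^{m/2}\sqrt r\,\|N\|_F .
\end{equation}

\emph{\textbf{Step 4} (Averaging over windows):} Grouping the singular values of $K$ dyadically gives $\|R_{2^j}\|_F\le\sum_{l\ge j}2^{l/2}s_{2^l}(K)$. Hence
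\[
\sum_{j\ge0}2^{j/2}\|R_{2^j}\|_F\le4\sum_{l\ge0}2^ls_{2^l}(K)\le8\|K\|_* .
\]
Sum \eqref{window} over $r=2^j\le d$. Each index $i$ with $2^m<i\le d+1$ lies in exactly $m$ of the windows. Dividing by $m$ gives
\[
\sum_{i>2^m}a_i\lesssim\kappa m^{-1/2}\|K\|_*+\kappa2^{m/2}\sqrt d\,\|N\|_F .
\]
For the remaining indices, apply \eqref{rows} to the columns of $K-N$:
\[
\sum_{i\le2^m}a_i\le2^{m/2}\|A^\top K\|_F\lesssim\kappa2^{-m/2}\|K\|_*+\kappa2^{m/2}\|N\|_F .
\]
Taking $m$ to be a large absolute multiple of $\kappa^2/\eta^2$, rounded up, proves (ii). With \eqref{rows} it also completes (i).\qed

\subsection*{Proof of Theorem \ref{main}}
We first treat clean data. Fix $\pi\in\Pi(\mu,\nu)$ and put $\beta(t)=\pi^{\otimes2}(\Lambda>t)$.

\emph{\textbf{Step 1} (Choice of the isometry):} Let $c=1/(64\kappa^4)$. By \eqref{subg} with $r=4$ and the Cauchy--Schwarz inequality, every affine map $F$ satisfies
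\begin{equation}\label{pz}
\int\|F(x)\|^2d\pi\le2\int\|F(x)\|^2d\gamma\qquad\text{whenever }\gamma\le\pi,\ |\gamma|\ge1-c .
\end{equation}
Let $c_0=c/(2C(\kappa))$, with $C(\kappa)$ from Proposition \ref{rigid}. Inequality \eqref{tail} is trivial when $\beta(t)>c_0$. So we may assume that $t_0=\min\{t\ge0:\beta(t)\le c_0\}$ is at most $\sqrt d$, and consider only $t\in[t_0,\sqrt d]$. Proposition \ref{rigid} at $t_0$ gives an isometry $U$ and $\gamma_0\le\pi$ with
\[
|\gamma_0|\ge1-c/2,\qquad\int\|y-Ux\|^2d\gamma_0\le Ct_0d .
\]

\emph{\textbf{Step 2} (Reweighting):} In this step constants depend on $\kappa$ and $k$. Let $B=\{\|y-Ux\|^2>ud\}$, and assume $q=\pi(B)>0$. Put
\[
w=1+q^{1/k-1}1_B,\qquad\tilde\pi=\frac{w\,\pi}{1+q^{1/k}} .
\]
Then $\tilde\pi$ is a probability measure, $\tilde\pi\ge\pi/2$, and $\|w\|_{L^{k/(k-1)}(\pi)}\le2$. For affine $f(x)$ and $r\ge2$, H\"older's inequality and \eqref{subg} give
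\[
\|f\|_{L^r(\tilde\pi)}\le\sqrt2\,\|f\|_{L^{rk}(\pi)}\le2\kappa\sqrt{kr}\,\|f\|_{L^2(\tilde\pi)} .
\]
So the first marginal of $\tilde\pi$ is $2\kappa\sqrt k$-sub-Gaussian. In the same way, its total variance is at most $4\kappa^2kd$, and $\tilde\pi^{\otimes2}(\Lambda>t)\le4\beta(t)^{1/k}$.

Apply Proposition \ref{rigid} to $\tilde\pi$, and write the resulting measure as $g\tilde\pi$ with $0\le g\le1$. We obtain an isometry $\tilde U$ with
\[
\int(1-g)w\,d\pi\le C_1\beta(t)^{1/k},\qquad\int\|y-\tilde Ux\|^2gw\,d\pi\le C_1td .
\]
If $C_1\beta(t)^{1/k}>\frac c2q^{1/k}$, then $q\le C\beta(t)$ and we are done.

Otherwise $\int_Bgw\,d\pi\ge q^{1/k}/2$, and $\gamma_0\wedge g\pi$ has mass at least $1-c$. The integral of $\|Ux-\tilde Ux\|^2$ against the latter measure is at most $Ctd$. By \eqref{pz}, so is its integral against $\pi$. By H\"older's inequality and \eqref{subg}, so is its integral against $w\pi$. Consequently
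\[
\tfrac12q^{1/k}ud\le\int\|y-Ux\|^2gw\,d\pi\le Ctd .
\]
Thus $q\le C(t/u)^k$, which proves \eqref{tail} for clean data.

\emph{\textbf{Step 3} (Integration):} Let $j=J_\tau(\pi)^{1/p}$. If $j=0$, then \eqref{tail} with $t=0$ gives $y=Ux$ almost surely. Otherwise, for $j<u<\tau$, take $k=2p$ and $t=j^{1/3}u^{2/3}$. Since $\beta(t)\le(j/t)^p$, we get $\pi(\|y-Ux\|^2>ud)\le C(j/u)^{2p/3}$. Therefore
\[
\int\Big(\tau\wedge\frac{\|y-Ux\|^2}{d}\Big)^{p/2}d\pi\le j^{p/2}+C\int_j^\infty u^{p/2-1}(j/u)^{2p/3}\,du\le Cj^{p/2}.
\]
Taking the infimum over $\pi$ gives $\overline W_{p,\sqrt{\tau d}}(\mu,\nu)^2\le C_{\kappa,p}\,d\cdot d_{\TGW}$.

In the other direction, $\Lambda\le\|y-Ux\|+\|y'-Ux'\|$ for every isometry $U$. As in \citet{cbd}, truncation and Minkowski's inequality give $d_{\TGW}\le\overline W_{p,\tau}(\mu,\nu)$.

\emph{\textbf{Step 4} (Contamination):} Theorem \ref{cost}(i) gives $|d'_{\TGW}-d_{\TGW}|\le\frac\tau2\alpha^{1/p}$, which proves (ii). For (i), given $\pi'$, take $\pi$ from Lemma \ref{transfer}. Then $\beta(t)\le\alpha+\pi'^{\otimes2}(\Lambda'>t)$ and $\|\pi-\pi'\|_{\rm TV}\le\alpha$. Steps 1 and 2 applied to $\pi$ give both assertions.\qed

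\subsection*{Proof of Proposition \ref{linear}}
Let $E=\{\Lambda>t\}$ and $\beta=\pi^{\otimes2}(E)$. If $\beta>\delta^2$, take $S=\emptyset$. Otherwise let $S$ consist of the points whose section of $E$ has $\pi$-measure at most $\delta$. Then $\pi(S^c)\le\beta/\delta\le\delta$.

Let $(X,Y)$ have law $\pi(\cdot\mid S)$, translated to mean zero, and let $(X',Y')$ be an independent copy. Apply an orthogonal map to $Y$ so that $\E XY^\top$ is symmetric and positive semidefinite. Put $c=10^{-3/2}$. By stability, conditioning moves each mean by at most $2c^2$. Hence $\Cov(X)\succeq I/4$. Moreover, for unit $v$ and $\pi(B)\le\delta$, each of $1_B$, $1_B\langle v,X\rangle$ and $1_B\langle v,Y\rangle$ has $L^2$ norm at most $2c$.

Put $Z=Y-X$, $V=Y+X$ and $a=\frac12(\|X\|^2-\|Y\|^2)$. Then
\[
K:=\tfrac12\big(\|X-X'\|^2-\|Y-Y'\|^2\big)=a+a'+G,
\]
where $G=\langle Z,Y'\rangle+\langle X,Z'\rangle=\frac12(\langle Z,V'\rangle+\langle V,Z'\rangle)$. The matrix $\E ZV^\top$ is symmetric, and $\Cov(V)\succeq\Cov(X)$. As in the Procrustes bound of \citet{tu},
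\[
\E G^2=\tfrac12\tr\big(\Cov(Z)\Cov(V)\big)+\tfrac12\tr\big((\E ZV^\top)^2\big)\ge\tfrac18\|Z\|_{L^2}^2 .
\]
Centering makes $G$ orthogonal to $a+a'$. Hence $\|K\|_{L^2}^2\ge2\|a\|_{L^2}^2+\frac18\|Z\|_{L^2}^2$, and so $\|a\|_{L^2}+\|Z\|_{L^2}\le3\|K\|_{L^2}$.

The set $E$ is symmetric and its sections over $S$ have measure at most $\delta$. Conditioning on one copy in each of the terms $a$, $a'$, $\langle Z,Y'\rangle$ and $\langle X,Z'\rangle$ gives
\[
\|K1_E\|_{L^2}\le4c\big(\|a\|_{L^2}+\|Z\|_{L^2}\big)\le\tfrac12\|K\|_{L^2}.
\]
Off $E$ we have $|K|\le t(\|X-X'\|+t/2)$. Thus $\|K\|_{L^2}\le2\|K1_{E^c}\|_{L^2}\le7t\sqrt d$, and $\|Z\|_{L^2}^2\le400t^2d$. Undoing the translations and the orthogonal map gives $U$.\qed

\subsection*{Proof of Corollary \ref{match}}
\emph{\textbf{Step 1} (The plan follows an isometry):} Let $g,g'$ be standard Gaussian vectors with correlation $\varrho=\sqrt{1-\varsigma^2}$. The Hermite expansion and $1-\varrho^l\le l(1-\varrho)$ give $\E(f(g)-f(g'))^2\le2(1-\varrho)\E\|\nabla f(g)\|^2$. With $f=\|\cdot\|$, this shows that the true plan $\pi^*$ has $\E\Lambda^2\le4\varsigma^2$. Hence $\E J_\tau(\pi^*)/\tau^p\le2\varsigma/\tau\to0$.

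Under every coupling of the uniform weights, $\{\Lambda\ne\Lambda'\}$ has mass at most $\alpha$. Optimality of $\hat\pi$ therefore gives
\[
\hat\pi^{\otimes2}(\Lambda>\tau)\le2\alpha+J_\tau(\pi^*)/\tau^p=2\alpha+o_P(1).
\]
Apply Lemma \ref{key}(i) with $\eta=1/100$ to each clean cloud. With probability tending to one, each sample mean has norm at most $0.21$, and both empirical laws are $\delta$-stable for an absolute $\delta$.

Choose $\rho=wn^{-1/d}$ with $w\to0$ and $\tau=o(\rho)$. By Proposition \ref{linear} and Markov's inequality, there is an isometry $U$ such that $\|y_j-Ux_i\|\le\rho\sqrt d$ outside $\hat\pi$-mass $C\alpha+o_P(1)$.

\emph{\textbf{Step 2} (No isometry explains many wrong pairs):} Fix $\zeta\in(0,1)$, and put $R=\zeta^{-1/2}$ and $l=\lceil\zeta n\rceil$. Call $(i,j)$ \emph{$U$-close} if $i\ne j$, $\|x_i\|,\|y_j\|\le R\sqrt d$ and $\|y_j-Ux_i\|\le\rho\sqrt d$. We claim that, with probability tending to one, no $U$ has $l$ close pairs whose $2l$ indices are distinct.

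If $Ux=Ox+b$ has a close pair, then $\|b\|\le3R\sqrt d$. Discretize $O$ to accuracy $\rho/R$ in operator norm and $b$ to accuracy $\rho\sqrt d$. This takes at most $(7R/\rho)^{2d^2}$ net points, and close pairs remain within $3\rho\sqrt d$.

For a fixed net point and fixed disjoint pairs, these $l$ events are independent. Each has probability at most $(5\rho)^d$, by the bound $(2\pi)^{-d/2}$ on the Gaussian density. There are at most $\binom{n^2}{l}\le(en/\zeta)^l$ families of pairs. The total probability is at most
\[
(7R/\rho)^{2d^2}(en/\zeta)^l(5\rho)^{dl}\le\Big[(7R/w)^{2d/l}\,n^{2/l}\,\frac{5ew}{\zeta}\Big]^{dl}.
\]
This tends to zero, since $d/l\to0$ and $w\to0$.

On this event, a maximal disjoint family of $U$-close pairs involves at most $2\zeta n$ indices, and every $U$-close pair uses one of them. So the close pairs carry $\hat\pi$-mass at most $4\zeta$. By Markov's inequality, the pairs that violate a norm bound carry mass at most $2\zeta+o_P(1)$. Hence $\sum_{i\ne j}\hat\pi_{ij}\le C\alpha+6\zeta+o_P(1)$, and $\zeta$ is arbitrary.\qed

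\end{document}
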